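# A SHORT PROOF OF THE LAST PASSAGE TIME THEOREM FOR MINIMUM CONTRAST ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Bose and Chatterjee on the limiting distribution and mean of the last passage time of an estimator that minimizes a convex $U$-functional of i.i.d. observations. Both limits are obtained from one maximal inequality, proved by applying Doob's inequality at a fixed finite set of points. Besides convexity, we assume only that the expected criterion has a positive definite quadratic expansion at its minimizer, and that the subgradients near that point have a moment of order $r>2$. We also restore an inverse Hessian that is missing from the published formula for the limit.

2020 *Mathematics subject classification*: primary 62F12; secondary 60F17, 60G42.
*Keywords and phrases*: minimum contrast estimators, last passage time, convexity, $U$-statistics, reverse martingales.

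## 1. Introduction

Suppose that $X_1,X_2,\ldots$ are i.i.d. observations in a measurable space $M$. Fix $m\ge1$ and write $Z=(X_1,\ldots,X_m)$. For a kernel $h$ on $M^m$ and $n\ge m$, put
$$U_n(h)=\binom nm^{-1}\sum_{1\le i_1<\cdots<i_m\le n}h(X_{i_1},\ldots,X_{i_m}).$$
A family of measurable, symmetric, real kernels $q(\theta,\cdot)$, convex in $\theta\in\mathbb R^d$, determines the criteria
$$Q(\theta)=Eq(\theta,Z),\qquad Q_n(\theta)=U_n(q(\theta,\cdot)).$$
The minimizer $\theta_0$ of $Q$ is estimated by a measurably chosen minimizer $\theta_n$ of $Q_n$, with $\theta_n=\infty$ when there is none. The $L_1$ median, the Oja median and the Hodges–Lehmann estimator arise in this way from non-differentiable kernels. Our subject is the *last passage time*
$$\tau_\epsilon=\sup\{n\ge1:|\theta_n-\theta_0|>\epsilon\}.$$
Here $\sup\emptyset=0$, and the values given to $\theta_n$ for $n<m$ are immaterial.

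Stute [13] found the limit law of $\epsilon^2\tau_\epsilon$ for certain one-dimensional $M$-estimators. Hjort and Fenstad [6] showed that such a law holds whenever the estimation error is a centred i.i.d. average with finite variance, plus a remainder whose supremum over $n\ge k$ is $o_P(k^{-1/2})$. They checked this condition for several smooth classes of estimators, and also studied the mean. Grønneberg and Hjort [5] treated Hadamard differentiable functionals.

For convex kernels with arbitrary $m$ and $d$, convergence of the law and of the mean of $\epsilon^2\tau_\epsilon$ is the main theorem of Bose and Chatterjee [3, Theorem 2.2]. Theirs is the only earlier proof in this generality known to us. Following Niemiro [11] and Bose [2], they bound the Bahadur remainder for each $n$ separately and then sum over $n$. This calls for a deviation inequality for $U$-statistics, triangulations that change with $n$, four auxiliary sequences, and rate conditions on the criterion and its subgradient.

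The proof given here needs none of these. After rescaling by $\epsilon$, the values of $Q_n$ on one fixed finite set locate $\theta_n$ well enough. Each of these values is a reverse martingale in $n$, so Doob's inequality handles all $n\ge k$ at once. The resulting bound verifies the condition of Hjort and Fenstad, and it also gives convergence of the mean by dominated convergence.

The closest precedent in method is due to Ferger [4]. For $m=d=1$, he uses Doob's inequality in place of summation over $n$ to bound the tails of $\sup_{n\ge k}|\theta_n-\theta_0|$. We apply that idea to the remainder, for all $m$ and $d$. Our geometric lemma is a finite version of the convexity arguments of Pollard [12] and of Hjort and Pollard [7, Lemmas 1 and 2]. The monotonicity argument that replaces the rate conditions is adapted from Niemiro's proof of asymptotic normality [11].

Section 2 states the maximal inequality (Theorem 2.1) and the last passage time theorem (Theorem 2.2). Section 3 proves them.

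## 2. Results

Throughout, $|\cdot|$ is the Euclidean norm. Let $g(\theta,z)$ be a subgradient of $q$, measurable in $z$, so that
$$q(\beta,z)\ge q(\alpha,z)+(\beta-\alpha)^Tg(\alpha,z)\qquad(\alpha,\beta\in\mathbb R^d,\ z\in M^m).\tag{2.1}$$
We use three conditions.

(A) The function $q(\cdot,z)$ is convex for each $z$.

(B) $Q$ is finite near $\theta_0$, and $Q(\theta_0+t)-Q(\theta_0)=\frac12t^THt+o(|t|^2)$ as $t\to0$, where $H$ is symmetric and positive definite.

(C) $E|g(\theta,Z)|^r<\infty$ for each $\theta$ in some neighbourhood of $\theta_0$.

These follow from assumptions (I)–(X) of [3]. Indeed, (A) is (I) and (C) is (V), while (B) is obtained from (II), (VI) and (VII) by integrating $\nabla Q$ along a segment.

Put
$$U_n=U_n(g(\theta_0,\cdot)),\qquad g_1(x)=Eg(\theta_0,x,X_2,\ldots,X_m),\qquad V=Eg_1(X_1)g_1(X_1)^T,$$
and let $\Sigma=V^{1/2}$. The remainder to be controlled is
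$$\Delta_n=\theta_n-\theta_0+H^{-1}U_n,$$
with $|\Delta_n|=\infty$ if $\theta_n=\infty$.

THEOREM 2.1. *If* (A)–(C) *hold with $r\ge2$, then*
$$\lim_{\epsilon\to0}\ \sup_{k\ge m}\ (k\epsilon^2)^{r/2}\,P\Big[\sup_{n\ge k}|\Delta_n|>\epsilon\Big]=0.$$

From this we deduce the theorem of Bose and Chatterjee.

THEOREM 2.2. *Let* (A)–(C) *hold with $r>2$. For a standard $d$-dimensional Brownian motion $W_0$, put*
$$G(y)=P\Big[\sup_{0\le t\le1}|H^{-1}\Sigma W_0(t)|<y^{1/2}/m\Big],\qquad y\ge0.$$
*Then*

(i) $\lim_{\epsilon\to0}P[\epsilon^2\tau_\epsilon<y]=G(y)$ *for every $y\ge0$;*

(ii) $\lim_{\epsilon\to0}E(\epsilon^2\tau_\epsilon)=\int_0^\infty y\,dG(y)<\infty$.

REMARK. The formula for $G$ is printed in [3] without $H^{-1}$. This factor is necessary, because replacing $q$ by $2q$ doubles $\Sigma$ and changes neither $\tau_\epsilon$ nor the validity of the assumptions. The printed formula agrees with ours if its $\Sigma$ is read as a square root of $H^{-1}VH^{-1}$, which is also what the normalization in the proof in [3] requires.

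## 3. Proofs

We translate the parameter so that $\theta_0=0$, and write $Eh$ for $Eh(Z)$. Apart from basic properties of Brownian motion, we use three classical results. In them, $p\ge2$ and the $Y_i$ are centred i.i.d. vectors in $\mathbb R^d$.

* *Doob's inequality.* A reverse martingale $(N_n)$ satisfies $x^pP[\sup_{n\ge k}|N_n|>x]\le E|N_k|^p$ for $x>0$.
* *The Marcinkiewicz–Zygmund inequality.* $E|Y_1+\cdots+Y_j|^p\le C_{p,d}\,j^{p/2}E|Y_1|^p$.
* *Donsker's theorem.* If $E|Y_1|^2<\infty$, then on each bounded time interval $k^{-1/2}\sum_{i\le kt}Y_i$ converges weakly to a Brownian motion with covariance $EY_1Y_1^T$.

The first lemma is standard. It combines the reverse martingale property of $U$-statistics (Berk [1]) with Hoeffding's use of disjoint blocks [9].

LEMMA 3.1. *Let $h$ be a symmetric kernel with values in $\mathbb R$ or $\mathbb R^d$, and let $E|h|^p<\infty$ with $p\ge2$. For $k\ge m$ and $x>0$,*
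$$x^pP\Big[\sup_{n\ge k}|U_n(h)-Eh|>x\Big]\le E|U_k(h)-Eh|^p\le Ck^{-p/2}E|h|^p,$$
*where $C$ depends only on $p$, $m$ and $d$.*

PROOF. Since $E|h-Eh|^p\le2^pE|h|^p$, we may assume $Eh=0$. Let $\mathcal F_n$ be the $\sigma$-field of events invariant under permutations of the first $n$ observations. By symmetry,
$$E[h(X_{i_1},\ldots,X_{i_m})\mid\mathcal F_n]=U_n(h)$$
for all distinct $i_1,\ldots,i_m\le n$. The $\mathcal F_n$ decrease, so $U_n(h)$ is a reverse martingale, and the first inequality is Doob's.

Let $\bar h$ be the average of $h$ over $\lfloor k/m\rfloor\ge k/(2m)$ disjoint blocks of size $m$ taken from $X_1,\ldots,X_k$. Then $U_k(h)=E[\bar h\mid\mathcal F_k]$, so $E|U_k(h)|^p\le E|\bar h|^p$. Now apply the Marcinkiewicz–Zygmund inequality to $\bar h$. □

The second lemma is deterministic.

LEMMA 3.2. *For each $K>0$ there are a finite set $T\subset\mathbb R^d$ and a number $\eta>0$ with the following property. If $f:\mathbb R^d\to\mathbb R$ is convex, $|w|\le K$, and*
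$$|f(a)-\tfrac12(a-w)^TH(a-w)|\le\eta\qquad\text{for all }a\in T,$$
*then $f$ attains its minimum, and every minimizer is within distance $1$ of $w$.*

PROOF. Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of $H$. Choose $\eta\in(0,\frac13)$ so small that
$$\tfrac12\Lambda(3\eta)^2+\eta<\tfrac12\lambda(\tfrac12-\eta)^2-\eta.\tag{3.1}$$
Tile $\mathbb R^d$ by a grid of cubes of diameter $\eta$, and let $T$ consist of the vertices of norm at most $K+1$. Thus $T$ contains every vertex within distance $1$ of $w$.

Suppose $|x-w|>1$, and put $s=1/(2|x-w|)<\frac12$. The point $sx+(1-s)w$ is at distance $\frac12$ from $w$. Take a vertex $a$ within $\eta$ of this point. Then $\frac12-\eta\le|a-w|<1$, so $f(a)$ is at least the right side of (3.1).

Define $b$ by $a=sx+(1-s)b$. Then $|b-w|\le\eta/(1-s)\le2\eta$, so $b$ is a convex combination of vertices within $3\eta$ of $w$. Hence $f(b)$ is at most the left side of (3.1). Therefore
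$$f(b)<f(a)\le sf(x)+(1-s)f(b),$$
which forces $f(x)>f(a)$. So every value of $f$ outside the closed unit ball about $w$ exceeds some value inside it. Since $f$ is continuous, the lemma follows. □

PROOF OF THEOREM 2.1. By (2.1) and (B), $t^TEg(0,Z)\le Q(t)-Q(0)=o(|t|)$, so $Eg(0,Z)=0$. For $a\in\mathbb R^d$ and $\epsilon>0$, consider the kernel
$$h_{\epsilon,a}(z)=\frac{q(\epsilon a,z)-q(0,z)}{\epsilon}-a^Tg(0,z).$$
By (2.1), $0\le h_{\epsilon,a}(z)\le a^T\{g(\epsilon a,z)-g(0,z)\}$, so (C) gives $Eh_{\epsilon,a}^r<\infty$ for small $\epsilon$. By (B),
$$\epsilon^{-1}Eh_{\epsilon,a}\to\tfrac12a^THa\qquad(\epsilon\to0).\tag{3.2}$$
Convexity makes $h_{\epsilon,a}$ decrease as $\epsilon\downarrow0$. Its mean tends to zero, so its limit is zero almost surely. By dominated convergence,
$$Eh_{\epsilon,a}^r\to0\qquad(\epsilon\to0).\tag{3.3}$$
This argument also shows that $g(0,Z)$ is almost surely the vector of partial derivatives of $q(\cdot,Z)$ at $0$. In particular, $g(0,\cdot)$ and $h_{\epsilon,a}$ are symmetric up to null sets.

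Fix $K>0$, and take $T$ and $\eta$ from Lemma 3.2. Put
$$w_n=-\epsilon^{-1}H^{-1}U_n,\qquad f_n(a)=\epsilon^{-2}\{Q_n(\epsilon a)-Q_n(0)\}+\tfrac12w_n^THw_n.$$
The function $f_n$ is convex, and its minimizers are those of $Q_n$ divided by $\epsilon$. Expanding the quadratic form gives
$$f_n(a)-\tfrac12(a-w_n)^TH(a-w_n)=\epsilon^{-1}U_n(h_{\epsilon,a})-\tfrac12a^THa.$$
Let $\epsilon$ be so small that, for each $a\in T$, the two sides of (3.2) differ by at most $\eta/2$ and $Eh_{\epsilon,a}^r<\infty$. This restriction does not involve $n$. By Lemma 3.2, $\theta_n$ is finite and $|\Delta_n|\le\epsilon$ whenever
$$|H^{-1}U_n|\le K\epsilon\qquad\text{and}\qquad|U_n(h_{\epsilon,a})-Eh_{\epsilon,a}|\le\eta\epsilon/2\quad\text{for all }a\in T.$$
Lemma 3.1 bounds the probability that one of these finitely many conditions fails for some $n\ge k$. It yields, for every $k\ge m$,
$$(k\epsilon^2)^{r/2}P\Big[\sup_{n\ge k}|\Delta_n|>\epsilon\Big]\le CK^{-r}E|H^{-1}g(0,Z)|^r+C(2/\eta)^r\sum_{a\in T}Eh_{\epsilon,a}^r.$$
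The right side is free of $k$. Let $\epsilon\to0$, using (3.3), and then let $K\to\infty$. □

PROOF OF THEOREM 2.2. (i) We first pass to an i.i.d. average by Hoeffding's projection [8]. The kernel
$$h^*(x_1,\ldots,x_m)=g(0,x_1,\ldots,x_m)-\sum_{i=1}^mg_1(x_i)$$
satisfies $E[h^*(Z)\mid X_1]=0$. Two terms of $U_k(h^*)$ are therefore orthogonal unless they share at least two indices, which happens for a proportion $O(k^{-2})$ of all pairs. So $E|U_k(h^*)|^2=O(k^{-2})$.

Let $\bar Y_n$ be the average of the centred vectors $Y_i=-mH^{-1}g_1(X_i)$, $i\le n$. Then
$$\theta_n-\bar Y_n=\Delta_n-H^{-1}U_n(h^*).$$
For fixed $\delta>0$, apply Theorem 2.1 with $\epsilon=\delta k^{-1/2}$, and apply the first inequality of Lemma 3.1 to $h^*$ with $p=2$ and $x=\delta k^{-1/2}$. This gives
$$k^{1/2}\sup_{n\ge k}|\theta_n-\bar Y_n|\to0\quad\text{in probability}.\tag{3.4}$$

The step from (3.4) to the limit law follows Hjort and Fenstad [6, Section 2]; see also Loynes [10]. Put $B=mH^{-1}\Sigma W_0$ and $\xi=\sup_{0\le t\le1}|B(t)|$. For each integer $c>1$, Donsker's theorem and time inversion give
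$$k^{1/2}\max_{k\le n\le ck}|\bar Y_n|\ \Rightarrow\ \sup_{1\le t\le c}\frac{|B(t)|}{t}\ \overset{d}{=}\ \sup_{1/c\le t\le1}|B(t)|.$$
The last variable increases to $\xi$ as $c\to\infty$. By Doob's inequality, for all $k$ and all $\delta>0$,
$$P\Big[k^{1/2}\sup_{n\ge ck}|\bar Y_n|>\delta\Big]\le\frac{E|Y_1|^2}{c\delta^2}.$$
Letting $k\to\infty$ and then $c\to\infty$, and using (3.4), we obtain
$$k^{1/2}\sup_{n\ge k}|\theta_n|\Rightarrow\xi.\tag{3.5}$$

The law of $\xi$ has no atom at any $x>0$. This is trivial if $V=0$. Otherwise $B$ is a nondegenerate Brownian motion in the range of $H^{-1}\Sigma$. When it first reaches the sphere of radius $x$, it leaves the closed ball immediately, by the strong Markov property applied to its component along the outward normal. Hence $P[\xi=x]\le P[|B(1)|=x]=0$.

For $y>0$ and $k=\lceil y/\epsilon^2\rceil$, the definition of $\tau_\epsilon$ gives
$$P[\epsilon^2\tau_\epsilon\ge y]=P\Big[\sup_{n\ge k}|\theta_n|>\epsilon\Big].\tag{3.6}$$
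As $\epsilon\to0$, we have $k\to\infty$ and $k^{1/2}\epsilon\to y^{1/2}$. By (3.5), the right side tends to $P[\xi\ge y^{1/2}]=1-G(y)$. For $y=0$, both sides of (i) vanish.

(ii) We have $|\theta_n|\le|\Delta_n|+|H^{-1}U_n|$. Theorem 2.1 and Lemma 3.1, both used at level $\epsilon/2$, provide $\epsilon_0\in(0,1]$ and $C'<\infty$ such that
$$P\Big[\sup_{n\ge k}|\theta_n|>\epsilon\Big]\le C'(k\epsilon^2)^{-r/2}\qquad(k\ge m,\ \epsilon\le\epsilon_0).$$
By (3.6), $P[\epsilon^2\tau_\epsilon\ge y]\le C'y^{-r/2}$ for all $y\ge m$ and $\epsilon\le\epsilon_0$. This bound is integrable on $[m,\infty)$ because $r>2$. Part (i) and dominated convergence now give
$$E(\epsilon^2\tau_\epsilon)=\int_0^\infty P[\epsilon^2\tau_\epsilon\ge y]\,dy\ \longrightarrow\ \int_0^\infty\{1-G(y)\}\,dy=\int_0^\infty y\,dG(y)<\infty.\qquad\square$$
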